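# A $d^{1/3}$ Depth Threshold for Finite-Precision Hamiltonian Flows with Reversals in Bayesian Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse Hamiltonian flow alternates leapfrog steps on a weighted subset of the data with learned shifts and diagonal scalings of the momentum. We study how long such a flow must be for its evidence lower bound (ELBO) to be accurate, in Bayesian linear regression with $d$ coefficients and $4d$ Gaussian design points. With high probability, every flow with $b$-bit parameters and $K\le c(d/b)^{1/3}$ leapfrog steps has ELBO gap at least $cd/K$. This holds even if the coreset is exact and all parameters are tuned optimally after seeing the data. If the flow may also reverse its momentum, then both the rate and the threshold are sharp up to polylogarithmic factors, at polylogarithmic precision. The best gap decreases like $d/K$ until it is about $d^{2/3}$, and then falls to any inverse polynomial within a polylogarithmic factor of $K=d^{1/3}$. Under the same conventions, coresets with between $4\sqrt d$ and $cd$ points need $\widetilde\Theta(d)$ quasi-refreshments to reach constant gap, even with up to $2^d$ leapfrog steps between them.

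## 1 Introduction

Normalizing flows built from Hamiltonian dynamics [1, 2] provide independent approximate posterior samples together with a lower bound on the evidence. The sparse Hamiltonian flow of Chen, Xu and Campbell [1] makes each step cheap by running the dynamics on a coreset. It gains flexibility from *quasi-refreshments*, which shift and rescale each momentum coordinate. Chen et al. show that small exact coresets exist in a Gaussian location model, and that an ideal quasi-refreshment reduces the KL divergence. These results do not say how many steps are needed. The question is open even for Gaussian posteriors, where the dynamics supply the dense precision matrix but each refreshment has only $2d$ parameters.

Earlier work does not settle it. Flows with constant Jacobian are not universal [3], but that obstruction vanishes on Gaussians. A constant number of dense linear coupling layers fits any Gaussian [4], while Gaussianization with random rotations needs order $d$ layers [5]. Controllability results for mechanical systems [6] give no step counts. For differentiable annealed importance sampling in linear regression, Zhang et al. [7] prove an $O(K^{-1/2})$ upper bound on the gap.

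The closest lower bounds come from query complexity. Ge, Lee and Lu [8] show that estimating the normalizing constant of certain non-Gaussian log-concave targets takes $d^{1-o(1)}$ queries. Wimmer, Wu and Zhang [9] show that the variance of an unbiased trace estimator with $K$ quadratic-form queries decays no faster than $1/K$. Sampling a well-conditioned Gaussian has only logarithmic query complexity [10, 11]. These bounds concern algorithms fixed before the target is chosen. They do not apply to a trained flow, whose parameters may store information about the data, including the evidence itself.

This work has three main ingredients. First, we show that a fixed unbiased, nonnegative evidence estimator with $K$ passes over the data beats the gap $cd/K$ on only an $\exp(-cd^2/K^2)$ fraction of well-conditioned datasets (Proposition 3.1). This is small enough for a union bound over all $b$-bit flows until $K^3\approx d/b$ (Proposition 3.2). Second, we construct flows with momentum reversals that attain the rate $d/K$, up to logarithms, by block Cholesky elimination. Third, we move all the error left by this elimination into $O(d^{2/3})$ momentum coordinates, where $\widetilde O(d^{1/3})$ quasi-refreshments have enough parameters to remove it (Proposition 3.3). Thus the point at which the union bound stops is a true threshold. The same tools treat small coresets (Propositions 3.2 and 3.4). All proofs are in the appendices.

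Several ideas are borrowed. The lower bound combines a change of measure in the style of Chapman and Robbins [12], rotational invariance under adaptive matrix queries as in [13], and the use of exponentially small success probabilities to handle advice as in [14]. The constructions use Whitehead's factorization of $\operatorname{diag}(A,A^{-1})$ into shears, the commutators of Ben-Or and Cleve [15], and limits of two-register programs as in [16].

## 2 Background

### 2.1 The regression model

Throughout, $d$ is sufficiently large. The letters $c,C$ denote positive absolute constants that may change between occurrences. The notations $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log d$.

Let $N=4d$, and let $X\in\mathbb R^{N\times d}$ have independent $\mathcal N(0,1/N)$ entries. The model is
$$\theta\sim\pi_0=\mathcal N(0,I),\qquad y\mid\theta\sim\mathcal N(X\theta,I).$$
The data are generated from the model: $y=X\theta^\star+\xi$, where $\theta^\star$ and $\xi$ are standard Gaussian, independent of each other and of $X$. The posterior is $\pi=\mathcal N(m,H^{-1})$, with $H=I+X^TX$ and $m=H^{-1}X^Ty$. Omitting a constant factor, the evidence is
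$$Z=\mathbb E_{\pi_0}e^{-\|y-X\theta\|^2/2}=e^{-F(X)-\varphi},$$
where
$$F(X)=\tfrac12\log\det(I+X^TX),\qquad \varphi=\min_\theta\tfrac12\left(\|y-X\theta\|^2+\|\theta\|^2\right).$$

We use the following consequence of [17, Theorem II.13].

**Fact 2.1.** If $r\ge4n$, all singular values of an $r\times n$ standard Gaussian matrix lie in $[\sqrt r/4,\,2\sqrt r]$ with probability at least $1-2e^{-r/32}$.

Let $\mathcal A$ be the event that the singular values of $X$ lie in $[1/4,2]$ and $\|y\|\le8\sqrt d$. Then $\Pr(\mathcal A)\ge1-e^{-cd}$, and $I\preceq H\preceq5I$ on $\mathcal A$.

### 2.2 Sparse Hamiltonian flows

Weights $w\in\mathbb R_+^N$ define a coreset posterior $\pi_w$, with
$$\nabla\log\pi_w(\theta)=-\theta+X^T\operatorname{diag}(w)(y-X\theta).\tag{1}$$
A leapfrog step with coordinatewise step sizes $\epsilon\in\mathbb R_+^d$ performs
$$\rho\leftarrow\rho+\tfrac\epsilon2\nabla\log\pi_w(\theta),\qquad\theta\leftarrow\theta+\epsilon\rho,\qquad\rho\leftarrow\rho+\tfrac\epsilon2\nabla\log\pi_w(\theta).$$
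The flow starts from $q_0=\mathcal N(0,I_{2d})$ and has $R$ rounds. Round $r$ consists of $L$ leapfrog steps followed by the quasi-refreshment $\rho\leftarrow\Lambda_r(\rho-\mu_r)$, where $\Lambda_r$ is diagonal and invertible. The *depth* is $K=LR$. If $q$ is the output law and $\bar\pi=\pi\otimes\mathcal N(0,I)$, then
$$\log Z-\mathrm{ELBO}=\mathrm{KL}(q\,\|\,\bar\pi).$$

The implementation in [1] has $\Lambda_r\succ0$. Our lower bounds allow arbitrary signs, so they cover that family as well as scalar tempering [2]. Our constructions use *flows with reversals*, in which each $\Lambda_r$ is positive definite or negative definite. The only additional move is therefore $\rho\mapsto-\rho$.

A *$b$-bit format*, for $b\ge1$, is a set of at most $2^b$ real numbers chosen before the data. A flow is *$b$-bit* if all entries of $w$, $\epsilon$, $\mu_r$ and the diagonal of $\Lambda_r$ lie in this set. The flow itself is evaluated in exact arithmetic.

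## 3 The depth of a tuned flow

We first prove a bound for fixed evidence estimators, then allow tuning, and finally give matching constructions.

### 3.1 Fixed estimators

A *query* submits vectors $(u,v)$ and receives $(X^Tu,Xv)$. A *$(K_0,K)$-estimator* is given $y$ and makes at most $K_0$ deterministic preparatory queries. Each run then draws a fresh random seed, makes at most $K$ adaptive queries, and returns $\hat Z\ge0$. The estimator is *valid* if $\mathbb E\hat Z\le Z$ for every $(X,y)$. Its *gap* is $\log Z-\mathbb E\log\hat Z$. Both expectations are over the seed.

**Proposition 3.1.** *In the model of Section 2.1, if $K_0\le cd$ and $1\le K\le cd$, then every valid $(K_0,K)$-estimator satisfies*
$$\Pr\left(\mathcal A\text{ holds and the gap is at most }cd/K\right)\le\exp(-cd^2/K^2).$$

The idea is to run the estimator about $d/K$ times, which leaves most of $X$ unseen. Inflating the unseen part by a factor $1+c/K$ changes none of the outputs, but increases $F$ by order $d/K$. The estimator must remain valid on the inflated data, so it is forced to underestimate the evidence of the original data.

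### 3.2 Optimal tuning

**Proposition 3.2.** *In the model of Section 2.1, fix a $b$-bit format. With probability at least $1-e^{-cd}$, the following hold simultaneously for all $b$-bit flows.*

*(a) If $K\le c(d/b)^{1/3}$, then $\mathrm{KL}(q\|\bar\pi)\ge cd/K$, whatever the weights.*

*(b) If $\|w\|_0\le cd$, $L\le2^d$ and $R\le cd/b$, then $\mathrm{KL}(q\|\bar\pi)\ge cd$.*

Since the bounds are simultaneous, the coreset and all parameters may be selected using the full data and unlimited computation. An exact coreset has the same dynamics as $w=(1,\dots,1)$, so (a) covers it regardless of the precision of its weights.

### 3.3 Matching constructions

For an accuracy $\delta\in(0,1)$, write $\ell=\log(d/\delta)$.

**Proposition 3.3.** *In the model of Section 2.1, the following holds with probability $1-O(d^{-2})$. For every $\delta\in(0,1)$, each guarantee below is achieved by a flow with reversals that has $w=(1,\dots,1)$, $L=1$ and $\ell^C$-bit parameters.*

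*(a) For any given integer $1\le k\le d^{1/3}$: depth $K\le k\ell^C$ and $\mathrm{KL}(q\|\bar\pi)\le Cd/k$.*

*(b) Depth $K\le d^{1/3}\ell^C$ and $\mathrm{KL}(q\|\bar\pi)\le\delta$.*

*(c) Depth $K\le\ell^C$ and $\mathrm{KL}(q_\theta\|\pi)\le\delta$, where $q_\theta$ is the $\theta$-marginal of $q$.*

For flows with reversals and $\log^Cd$ bits, Propositions 3.2(a) and 3.3(a) show that the optimal gap is $\widetilde\Theta(d/K)$ when $\log^Cd\le K\le d^{1/3}/\log^Cd$. By part (b), the least depth giving gap at most one is $\widetilde\Theta(d^{1/3})$. Part (c) shows that this cost comes from the evidence bound. Accurate samples of $\theta$ need only polylogarithmic depth.

The exponent arises as follows. Elimination with $k$ blocks leaves an error inside each block. Correcting the positions in one block distorts the corresponding momenta. We transfer each distortion to one fixed set of $O(d/k)$ momentum coordinates. The accumulated distortion has $O(d^2/k^2)$ entries, and a polylogarithmic number of refreshments can correct order $d$ of them. The total depth is $\widetilde O(k+d/k^2)$, which is smallest at $k\approx d^{1/3}$.

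### 3.4 Small coresets

**Proposition 3.4.** *In the model of Section 2.1, give unit weight to a uniform subsample of size $M$, where $4\sqrt d\le M\le N$. With probability $1-O(d^{-2})$, for every $\delta\in(0,1)$ there is a flow with reversals using these weights that has $L=1$, $R\le d\ell^C$, $\ell^C$-bit parameters and $\mathrm{KL}(q\|\bar\pi)\le\delta$.*

This matches Proposition 3.2(b) up to logarithms. In this family, enlarging the coreset from $4\sqrt d$ to $cd$ points reduces the number of refreshments needed for constant gap by at most a polylogarithmic factor. Using all the data reduces it from $\widetilde\Theta(d)$ to $\widetilde O(d^{1/3})$.

## 4 Conclusion

In a well-conditioned Gaussian regression, an exact coreset and optimal tuning do not give a short finite-precision Hamiltonian flow an accurate ELBO. For flows with reversals and polylogarithmic precision, the required depth is $\widetilde\Theta(d^{1/3})$.

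The lower bounds apply to the implementation in [1], but we do not know whether the upper bounds can be attained without reversals. We also do not know whether the lower bounds hold for unrestricted real parameters. The results concern the regime $N=4d$, the constants are not optimized, and we make no claim that stochastic gradient training finds the flows constructed here.

## A KL lower bound proofs

### A.1 Proof of Proposition 3.1

Condition on $(\theta^\star,\xi)$. Set
$$\gamma=cd/K,\qquad p=\lfloor d/1000\rfloor,\qquad n=\lfloor p/(2K)\rfloor,\qquad\eta=10^{-4}/K.$$
For small $c$ we have $n\ge p/(4K)$.

**A statistic that sees little of $X$.** Consider the following procedure.

1. Obtain $y=X\theta^\star+\xi$ with one query.
2. Starting at zero, take $\lceil C\log d\rceil$ gradient steps of size $1/5$ on $U(\theta)=\frac12\|y-X\theta\|^2+\frac12\|\theta\|^2$. At the last iterate $\hat\theta$, compute $\psi=U(\hat\theta)-\frac12\|\nabla U(\hat\theta)\|^2$.
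3. Make the preparatory queries, run the estimator $n$ times independently, and return $W=e^{n\psi}\prod_{j=1}^n\hat Z_j$.

This uses at most $K_0+nK+O(\log d)\le p$ queries. Let $\omega$ denote the seeds. Since $U$ is 1-strongly convex, $\psi\le\varphi$ for every $X$. Validity therefore gives
$$\mathbb E_\omega\left[We^{nF(X)}\right]\le1\quad\text{for every }X.\tag{2}$$
On $\mathcal A$, the gradient has initial norm at most $16\sqrt d$ and contracts by a factor $4/5$ per step. Hence $\psi\ge\varphi-1$ on $\mathcal A$.

Suppose that $\mathcal A$ holds and the gap is at most $\gamma$. The variable $Y=\sum_j\log(Z/\hat Z_j)$ satisfies $\mathbb E_\omega Y\le n\gamma$ and $\mathbb E_\omega e^{-Y}\le1$. Its positive part thus has mean at most $n\gamma+1$. By Markov's inequality, $Y\le2n\gamma+2$ with probability at least $1/2$. Consequently, the event
$$\mathcal B=\mathcal A\cap\{\log W+nF(X)\ge-n(2\gamma+3)\}$$
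satisfies
$$\Pr(\mathcal A,\ \text{gap}\le\gamma)\le2\Pr(\mathcal B).\tag{3}$$

**The unseen part.** Fix $\omega$. By Gram–Schmidt and by adding queries, we may assume that there are exactly $p$ queries $(u_i,v_i)$, with the $u_i$ orthonormal and the $v_i$ orthonormal. Let
$$\mathcal V_i=\{A\in\mathbb R^{N\times d}:A^Tu_l=0,\ Av_l=0\text{ for }l\le i\}.$$
Given the earlier answers, query $i$ reveals exactly the Frobenius projection of $X$ onto $\mathcal V_{i-1}\cap\mathcal V_i^\perp$. Choose an orthonormal basis of this space as a function of the earlier answers. Collect all the revealed coordinates in $\tau\in\mathbb R^r$, where
$$r=Nd-(N-p)(d-p)\le5pd.$$

Let $X_2$ be the projection of $X$ onto $\mathcal V_p$. Let $\zeta$ be its coordinates in an orthonormal basis determined by $\tau$, and put $X_1=X-X_2$. Both $X_1$ and $W$ are functions of $(\tau,\omega)$. Rotational invariance, applied after each query, shows that if $X$ has independent $\mathcal N(0,\sigma^2)$ entries, then so does $(\tau,\zeta)$. This holds for every $\sigma>0$.

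**Inflation.** Define $X'=X_1+(1+\eta)X_2$. We claim that
$$F(X')\ge F(X)+\eta d/40\quad\text{on }\mathcal A.\tag{4}$$
We have $X_2=(I-\sum_iu_iu_i^T)X(I-\sum_iv_iv_i^T)$. On $\mathcal A$, this gives $\|X_2\|\le2$, $\|X_1\|\le4$ and $\operatorname{rank}X_1\le2p$. Put
$$E=H^{-1/2}(X^TX_2+X_2^TX)H^{-1/2}.$$
Since $\|XH^{-1/2}\|\le1$, we have $\|E\|\le4$ and
$$\operatorname{tr}E=2\operatorname{tr}(H^{-1}X^TX)-2\operatorname{tr}(H^{-1}X^TX_1)\ge\frac{2d}{17}-16p\ge\frac d{10}.$$
Moreover, $I+X'^TX'\succeq H^{1/2}(I+\eta E)H^{1/2}$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
$$F(X')-F(X)\ge\tfrac12(\eta d/10-16\eta^2d),$$
which proves (4).

**Change of measure.** Put $s=1+\eta$. Let $\mathcal L(\tau)$ be the density of $\mathcal N(0,s^2I_r/N)$ with respect to $\mathcal N(0,I_r/N)$. The matrix $X'$ has coordinates $(\tau,s\zeta)$. After reweighting by $\mathcal L$, it therefore has independent $\mathcal N(0,s^2/N)$ entries for every $\omega$, and so it is independent of $\omega$. The procedure returns the same $W$ on $X$ and on $X'$. Applying (2) to $X'$ gives
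$$\mathbb E\left[\mathcal L\,We^{nF(X')}\right]\le1.$$

For small $c$, we have $2\gamma+3\le5cd/K\le\eta d/80$. By (4) and the definition of $\mathcal B$,
$$\mathbb E[\mathcal L\,1_{\mathcal B}]\le e^{-n\eta d/80}.$$
A Gaussian integral gives
$$\mathbb E[\mathcal L^{-1}]=\left(\frac{s^4}{2s^2-1}\right)^{r/2}\le(1+9\eta^2)^{r/2}\le e^{23pd\eta^2}.$$
By Cauchy–Schwarz,
$$\Pr(\mathcal B)^2\le\exp\left(23pd\eta^2-\frac{pd\eta}{320K}\right)\le e^{-c_1d^2/K^2},$$
where $c_1>0$ is absolute because $23\cdot10^{-4}<1/320$. Combine this with (3), decrease $c$, and average over $(\theta^\star,\xi)$. ∎

### A.2 Proof of Proposition 3.2

Fix all parameters of a flow. For every dataset, the flow is a bijection $(\theta_0,\rho_0)\mapsto(\theta,\rho)$ with absolute Jacobian determinant $\prod_r|\det\Lambda_r|$. The importance weight
$$\hat Z=\frac{\pi_0(\theta)\,e^{-\|y-X\theta\|^2/2}\,\mathcal N(\rho\mid0,I)\prod_r|\det\Lambda_r|}{q_0(\theta_0,\rho_0)}$$
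therefore has mean $Z$ and gap $\mathrm{KL}(q\|\bar\pi)$.

(a) By (1), computing $\hat Z$ takes at most $2K+2\le4K$ queries. There are at most $K2^{b(5d+2dK)}\le e^{CbdK}$ flows of depth $K$ in the given format. By Proposition 3.1, the probability that $\mathcal A$ holds and one of them has gap at most $cd/K$ is at most
$$\exp(CbdK-c_2d^2/K^2),$$
for an absolute constant $c_2>0$. If $K\le c(d/b)^{1/3}$ with $c$ small, this is at most $e^{-d}$. Sum over $K$ and add $\Pr(\mathcal A^c)$.

(b) Read the rows in the support of $w$ with at most $cd$ preparatory queries. The flow can then be run without queries, and one query evaluates $\hat Z$. For each $R$ there are at most $2^d2^{b(5d+2dR)}\le e^{CbdR}$ flows. Proposition 3.1, with one query per run, bounds the corresponding probability by $\exp(CbdR-c_2d^2)$. Sum over $R\le cd/b$ and add $\Pr(\mathcal A^c)$. ∎

## B Matrix operations from quasi-refreshments

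We work on $\mathcal A$. Give unit weight to the first $M$ observations, and let $Y$ consist of the corresponding rows of $X$. Then $\pi_w=\mathcal N(m_w,G^{-1})$, where $G=I+Y^TY$ satisfies $I\preceq G\preceq5I$, and $\|m_w\|\le16\sqrt d$. For $M=N$ we have $G=H$.

### B.1 Cheap matrices

Write
$$\mathrm{Up}(A)=\begin{pmatrix}I&A\\0&I\end{pmatrix},\qquad\mathrm{Lo}(A)=\begin{pmatrix}I&0\\A&I\end{pmatrix},\qquad\mathrm{Sc}(A)=\begin{pmatrix}I&0\\0&A\end{pmatrix}.$$
We use four definitions.

- A *gate* is $\mathrm{Up}(D)$ or $\mathrm{Lo}(DG)$ with $D$ diagonal, or $\mathrm{Sc}(D)$ with $D$ positive diagonal.
- A *word of size $s$* is a product of at most $s$ gates, where each gate and its inverse have norm at most $e^s$.
- A matrix $\Phi$ is *cheap* if $\|\Phi^{\pm1}\|\le d^{O(1)}$ and, for every $t\ge\log d$, it is within $e^{-t}$ of a word of size $t^{O(1)}$.
- A matrix has *length $\nu$* if it is a product of at most $\nu$ cheap matrices whose partial products, and their inverses, have norm $d^{O(1)}$.

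Inverses and bounded products of cheap matrices are cheap, and lengths add under bounded products. The closure rules below are only nested to bounded depth. All implicit exponents are therefore absolute constants.

**Lemma B.1.** *Suppose $\Phi=\operatorname{diag}(\Phi_\theta,\Phi_\rho)$ has length $\nu\le d^{O(1)}$, and let $q^\star=\mathcal N((m,0),\Phi\Phi^T)$. Then there is a flow with reversals, with $L=1$, $R\le\nu\ell^C$ and $\ell^C$-bit parameters, such that*
$$\mathrm{KL}(q\|\bar\pi)\le\mathrm{KL}(q^\star\|\bar\pi)+\delta,\qquad\mathrm{KL}(q_\theta\|\pi)\le\mathrm{KL}(q^\star_\theta\|\pi)+\delta.$$

*Proof.* By the Gaussian KL formula, both divergences are $d^{O(1)}$-Lipschitz functions of the mean and of $\Phi$, on a neighborhood of radius $d^{-O(1)}$. It suffices to approximate the mean and $\Phi$ within $d^{O(1)}e^{-t}$, where $t=C\ell$ with $C$ large.

Let $\Psi_i=\Phi_i\cdots\Phi_1$ be the partial products of the cheap factors. Since
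$$\Phi_i+\Delta_i=\Psi_i(I+\Psi_i^{-1}\Delta_i\Psi_{i-1})\Psi_{i-1}^{-1},$$
errors $\|\Delta_i\|\le2e^{-t}$ change the product by at most $d^{O(1)}e^{-t}$. Replace each factor by a word within $e^{-t}$ of it, of integer size $s$ with $t\le s\le t^{O(1)}$. It now suffices to approximate each gate within $e^{-s^3}$.

Use the step size $\epsilon=2^{-2s^3}$ in every coordinate. In the coordinates $(\theta-m_w,\rho)$, a leapfrog step is
$$T_\epsilon=\mathrm{Lo}(-\epsilon G/2)\,\mathrm{Up}(\epsilon I)\,\mathrm{Lo}(-\epsilon G/2).$$
For an invertible diagonal matrix $A$,
$$\mathrm{Sc}(A)^{-1}T_\epsilon\,\mathrm{Sc}(A)=\mathrm{Lo}(-\epsilon A^{-1}G/2)\,\mathrm{Up}(\epsilon A)\,\mathrm{Lo}(-\epsilon A^{-1}G/2).\tag{5}$$
Let $D\succeq I$ be diagonal. Taking $A=\pm D/\epsilon$ gives $\mathrm{Up}(\pm D)$, and taking $A=\mp\epsilon D^{-1}$ gives $\mathrm{Lo}(\pm DG)$. In both cases the error is $O(\epsilon^2\|D\|^2)$. Any diagonal matrix of norm at most $e^s$ is a difference of two such matrices $D$ of norm at most $1+e^s$. Hence two factors of the form (5) approximate any shear gate well enough. Adjacent scalings merge into a single quasi-refreshment, whose matrix is positive or negative definite.

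To set the mean, prepend two leapfrog steps. Add $v/\epsilon$ to the momentum after the first, and subtract it after the second. The second refreshment also supplies the first scaling required above. Before that scaling, the two steps map $z$ to $T_\epsilon^2z+(v,-\epsilon Gv/2)$, and $T_\epsilon^2=I+O(\epsilon)$. The choice $v=m_w+\Phi_\theta^{-1}(m-m_w)$ gives the required mean within the allowed error.

Finally, round $v/\epsilon$ to an integer vector. The magnitudes of all scaling entries, and their reciprocals, are at most $\exp(t^{O(1)})$. A fixed-point format with $t^{O(1)}$ bits therefore represents them with relative error at most $e^{-2s^3}$. Because diagonal matrices commute, this rounding only inserts scalings within $e^{-2s^3}$ of the identity between the factors (5). ∎

### B.2 Closure rules

Let $\mathcal C$ be the class of matrices $A$ for which $\mathrm{Up}(A)$ is cheap. Call a symmetric matrix *well conditioned* if its spectrum lies in $[1/C,C]$.

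**Lemma B.2.** *If $g$ is well conditioned and $\mathrm{Lo}(g)$ is cheap, then $g^\alpha\in\mathcal C$ for every fixed real $\alpha$.*

*Proof.* Fix $t\ge\log d$. The function $z\mapsto(\sqrt z-1)^\alpha$ is analytic near the interval $[(1+1/C)^2,(1+C)^2]$. Its Chebyshev series on this interval therefore converges geometrically [18, Chapter 8]. Truncating and expanding in monomials gives
$$\Big\|g^\alpha-\sum_{j\le O(t)}\tau_j(I+g)^{2j}\Big\|\le e^{-2t},\qquad|\tau_j|\le e^{O(t)}.$$

Put $s=e^{-t^3}$ and $\Gamma_j=(\mathrm{Sc}(sI)\,\mathrm{Up}(I)\,\mathrm{Lo}(g))^j$. For an eigenvalue $x$ of $g$, the corresponding $2\times2$ block of $\Gamma_j$ is
$$\begin{pmatrix}1+x&1\\sx&s\end{pmatrix}^j.$$
It has determinant $s^j$ and first column $(a,a')=((1+x)^j,0)+O(sC^j)$. The corresponding block of $\Gamma_j\mathrm{Up}(\tau_js^jI)\Gamma_j^{-1}$ is thus
$$I+\tau_j\begin{pmatrix}-aa'&a^2\\-a'^2&aa'\end{pmatrix}.$$
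So this conjugate is within $se^{O(t)}$ of $\mathrm{Up}(\tau_j(I+g)^{2j})$.

The product over $j$ is within $e^{-2t}+se^{O(t^2)}$ of $\mathrm{Up}(g^\alpha)$. It has $O(t^2)$ factors. Each is a gate or $\mathrm{Lo}(\pm g)$, with norm and inverse norm at most $e^{t^3}$. Replacing each $\mathrm{Lo}(\pm g)$ by a word within $e^{-t^6}$ of it finishes the proof. ∎

**Lemma B.3.**

*(a) The class $\mathcal C$ contains $I$ and $G$. It is closed under sums, under $A\mapsto GAG$, and under $A\mapsto DAD'$ for diagonal $D,D'$ of norm $d^{O(1)}$. Moreover, $A\in\mathcal C$ if and only if $\mathrm{Lo}(A)$ is cheap.*

*(b) If $A\in\mathcal C$ is well conditioned and $\alpha$ is fixed, then $A^\alpha\in\mathcal C$ and $\operatorname{diag}(A^\alpha,A^{-\alpha})$ is cheap. Every positive diagonal $2d\times2d$ matrix with norm and inverse norm $d^{O(1)}$ is cheap.*

*(c) If $A,B\in\mathcal C$ and $BA=0$, then $\operatorname{diag}(I+AB,I)$ and $\operatorname{diag}(I,I+AB)$ are cheap.*

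*Proof.* Closure under sums and negation is immediate. For invertible $A$, define
$$\Omega_A=\mathrm{Lo}(A)\,\mathrm{Up}(-A^{-1})\,\mathrm{Lo}(A)=\begin{pmatrix}0&-A^{-1}\\A&0\end{pmatrix}.$$
Then $\Omega_A\mathrm{Up}(B)\Omega_A^{-1}=\mathrm{Lo}(-ABA)$. By Lemma B.2, the fixed powers of $G$ lie in $\mathcal C$, so $\Omega_G$ is cheap. Taking $A=G$ and $B=-G^{-2}$ shows that $\mathrm{Lo}(I)$ is cheap, and hence so is $\Omega_I$. Conjugating by $\Omega_I$ and by $\Omega_G$ now gives the equivalence in (a) and the rule $A\mapsto GAG$.

Conjugation by $\Omega_I$ exchanges the two diagonal blocks. This proves the last claim of (b). For $D,D'\succeq I$, conjugating $\mathrm{Up}(A)$ by $\operatorname{diag}(D,D'^{-1})$ gives $\mathrm{Up}(DAD')$. General diagonal matrices are differences of such matrices, which completes (a).

The rest of (b) follows from Lemma B.2 and the identity $\Omega_I^{-1}\Omega_{A^\alpha}=\operatorname{diag}(A^\alpha,A^{-\alpha})$. For (c), if $BA=0$ then
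$$\mathrm{Up}(A)\,\mathrm{Lo}(B)\,\mathrm{Up}(-A)\,\mathrm{Lo}(-B)=\operatorname{diag}(I+AB,I),$$
and we may exchange the blocks. ∎

Let $P_S$ be the coordinate projection onto a set $S$. For $A=P_SAP_S$, spectra and powers are taken within the block $S$, and we write $\widehat A=A+I-P_S$. Applying (b) to $\widehat A$ and then (a) shows that the power rule also holds within a block.

Suppose $S$ and $T$ are disjoint, $J=P_TJP_S$, and $J^TJ=P_S$. Since $J^2=0$, multiplying out gives
$$O_J:=(I+J)(I-J^T)(I+J)=I-P_S-JJ^T+J-J^T.$$
Thus $O_J^{-1}=O_{-J}=O_J^T$ and $O_JP_S=J$. For every $A=P_SAP_S$, it follows that
$$O_J\widehat A\,O_{-J}=I+J(A-P_S)J^T.\tag{6}$$
This identity moves an operation from the coordinates $S$ to the coordinates $T$.

### B.3 Prescribing the entries of a matrix

**Lemma B.4.** *Let $M\ge4\sqrt d$ and $n\ge\sqrt d$. Fix disjoint sets $S,T$ of size at most $n$. Outside an event of probability $O(d^{-2})$, the matrices $\operatorname{diag}(B,I)$ and $\operatorname{diag}(I,B)$ have length $O(n^2/d)$ for all $B$ of the following forms:*

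*(a) $B=I+A$, where $A=P_SAP_T$ or $A=P_TAP_S$, and $\|A\|\le d^{O(1)}$;*

*(b) if $|S|=|T|$, $B=\widehat A$, where $A=P_SAP_S$ is symmetric positive definite on $S$ and $\|A^{\pm1}\|\le d^{O(1)}$.*

*Proof.* Split $S$ and $T$ into $O(n/\sqrt d)$ pieces each, of size at most $\sqrt d/2$. Fix pieces $S'\subset S$ and $T'\subset T$, and fix $|S'||T'|\le d/4$ indices $o$ outside $S'\cup T'$. We show that the matrices
$$B_o=P_{S'}Ge_oe_o^TGP_{T'}$$
form a basis of the matrices supported on $S'\times T'$, with polynomially bounded coefficients.

Condition on the submatrix $Y'$ of $Y$ with columns $S'\cup T'$. The vectors $h_o=Y'^TYe_o$ are then independent Gaussians with covariance $Y'^TY'/N$. By Fact 2.1, except with probability $2e^{-M/32}$, this covariance is at least $MI/(16N^2)\succeq d^{-2}I$. Each coordinate of $h_o$, conditional on all the others, then has standard deviation at least $1/d$.

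Fix $o$ and condition also on the $h_{o'}$ with $o'\ne o$. Choose an $S'\times T'$ matrix $Q$ of unit Frobenius norm that is orthogonal to all these $B_{o'}$. Write $h_o=(h,h')$ according to the two pieces, so that $\langle Q,B_o\rangle=h^TQh'$. Some entry of $Q$ satisfies $|Q_{il}|\ge d^{-1/2}$.

Conditioning on everything except $h'_l$ shows that $|(Qh')_i|\ge d^{-6}$, except with probability $O(d^{-9/2})$. Conditioning next on everything except $h_i$ shows that $|h^TQh'|\ge d^{-12}$, except with an additional probability $O(d^{-5})$.

Take a union bound over $o$ and the $O(d)$ pairs of pieces. The total failure probability is $O(d^{-2})$. Otherwise, each $B_o$ has distance at least $d^{-12}$ from the span of the others. For every $A$ we can then write
$$P_{S'}AP_{T'}=P_{S'}GDGP_{T'},\qquad D\text{ diagonal},\quad\|D\|\le d^{12}\|A\|_F.$$

This block lies in $\mathcal C$ by Lemma B.3(a). Lemma B.3(c), with second factor $P_{T'}$, makes $I+P_{S'}AP_{T'}$ cheap on either register. For $A=P_SAP_T$, the product of these $O(n^2/d)$ matrices is $I+A$. Every partial product has the form $I+A'$ with $A'^2=0$ and $\|A'\|\le\|A\|_F$. Transposing the basis handles $A=P_TAP_S$. This proves (a).

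For (b), diagonalize $A=JDJ^T$, where $D$ is positive diagonal on $T$ and $J$ is an isometry from the coordinates $T$ onto the coordinates $S$. By (6), $\widehat A=O_J\widehat D\,O_{-J}$. This is a product of one diagonal scaling and six matrices of type (a). ∎

## C KL upper bound proofs

### C.1 Block elimination

Split the coordinates into $k$ consecutive blocks $S_1,\dots,S_k$ whose sizes differ by at most one. Write $P_j=P_{S_j}$ and $P_{<j}=\sum_{i<j}P_i$. Define
$$B_j=(P_{<j}HP_{<j})^{-1},\qquad V_j=B_jHP_j,\qquad H_j=P_j(H-HB_jH)P_j,$$
with $B_1=0$. On $\mathcal A$, the Schur complement $H_j$ has spectrum in $[1,5]$ within its block. Since $V_jV_i=0$ for $j\ge i$,
$$E:=(I-V_k)\cdots(I-V_1)=I-\sum_jV_j.$$
The matrix $EP_j$ has nonzero rows only in the first $j$ blocks. It also satisfies $P_{<j}HEP_j=0$ and $P_jHEP_j=H_j$. Therefore
$$E^THE=\sum_jH_j.\tag{7}$$
In particular, $\|E^{\pm1}\|\le\sqrt5$. The $j$th partial product agrees with $E$ on the first $j$ blocks and with the identity on the others, so it obeys the same bounds.

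If $G=H$, Lemma B.3(a,b) gives $B_j,H_j\in\mathcal C$. Part (c), applied to $-B_j$ and $P_{<j}HP_j$, shows that $\operatorname{diag}(I-V_j,I)$ is cheap. Thus $\operatorname{diag}(E,I)$ has length $k$.

**Lemma C.1.** *With probability $1-O(d^{-2})$, for all $k\le2d^{1/3}$ and $j\le k$ there is a scalar $h_j\in[1,2]$ such that $\|H_j-h_jP_j\|\le C/\sqrt k$.*

*Proof.* Let $X_j$ and $X_{<j}$ be the column submatrices of $X$ for block $j$ and for the earlier blocks. Within its block,
$$H_j=I+X_j^T\Theta_jX_j,\qquad\Theta_j=(I+X_{<j}X_{<j}^T)^{-1}.$$
Here $0\preceq\Theta_j\preceq I$, and $\Theta_j$ is independent of $X_j$. Put $h_j=1+\operatorname{tr}\Theta_j/N$. For a fixed unit vector $v$ in the block, Bernstein's inequality for weighted chi-square variables [19, Section 2.8] gives
$$\Pr(|v^TH_jv-h_j|>s)\le2e^{-cN\min(s^2,s)}.$$
The unit sphere has a $1/4$-net of size at most $9^{|S_j|}$, and the quadratic form on this net controls the norm of a symmetric matrix within a factor two. Take $s=C\sqrt{|S_j|/N}$. The failure probability is then at most $2e^{-|S_j|}$. Sum over $j$ and $k$. ∎

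### C.2 Proof of Proposition 3.3

Take $G=H$. By Lemma B.1, it suffices to construct suitable matrices $\Phi$.

**Part (a).** Let $D_0=\sum_jh_j^{-1/2}P_j$ and $A_j=H_j/h_j$. The matrix $\Phi=\operatorname{diag}(ED_0,I)$ has length $k+1$. By (7), the eigenvalues $\lambda_i$ of $(ED_0)^TH(ED_0)$ are those of the $A_j$. They are at least $1/2$, and Lemma C.1 gives $|\lambda_i-1|\le C/\sqrt k$. Hence
$$\mathrm{KL}(q^\star\|\bar\pi)=\tfrac12\sum_i(\lambda_i-1-\log\lambda_i)\le\tfrac12\sum_i(\lambda_i-1)^2\le Cd/k.$$

**Part (b).** Set $k=\lceil d^{1/3}\rceil$ and keep the notation above. By Lemma B.3(b), each matrix
$$\Delta_j=\operatorname{diag}\left(\widehat A_j^{-1/2},\widehat A_j^{1/2}\right)$$
is cheap. It corrects the positions in block $j$ and distorts the momenta in that block.

*Step 1: move the distortions to one set.* Let $T=S_1\cup\dots\cup S_8$, and let $X_T$ be the corresponding column submatrix. For $j>8$, the matrix
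$$\sqrt N\,(X_T^TX_T)^{-1/2}X_T^TX_j$$
is standard Gaussian of size $|T|\times|S_j|$, and $|T|\ge4|S_j|$. On $\mathcal A$, the singular values of $X_T$ lie in $[1/4,2]$. Also $k|T|/N\to2$ as $d\to\infty$. Fact 2.1 therefore shows that, outside an event of probability $O(d^{-2})$, all the matrices
$$g_j=kP_jHP_THP_j,\qquad j>8,$$
are well conditioned within their blocks. By Lemma B.3, both $g_j$ and $g_j^{-1/2}$ lie in $\mathcal C$. Define
$$J_j=\sqrt k\,P_THP_j\,g_j^{-1/2},\qquad F_j=I+J_j(A_j^{1/2}-P_j)J_j^T.$$
Then $J_j^TJ_j=P_j$. The matrix $F_j$ is symmetric, equals the identity off $T$, and satisfies $\|F_j-I\|\le C/\sqrt k$.

Let $\Xi_j$ be any diagonal matrix of signs. The matrix $\Xi_jJ_j$ is the product of $\sqrt k\,\Xi_jP_THP_j$ and $g_j^{-1/2}$. Both factors lie in $\mathcal C$, and their product in the reverse order is zero. The transpose has a factorization of the same kind. By Lemma B.3(c), $\operatorname{diag}(I,O_{\Xi_jJ_j})$ is cheap. Conjugating $\Delta_j$ by this matrix and using (6), we find that
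$$\operatorname{diag}\left(\widehat A_j^{-1/2},\ \Xi_jF_j\Xi_j\right)\tag{8}$$
is cheap.

*Step 2: keep the product polynomially conditioned.* Write $\operatorname{dg}(A)$ for the diagonal part of $A$, and put $D_j=\operatorname{dg}(F_j^2)^{-1/2}$ for $j>8$. Define
$$Q_8=\prod_{j\le8}\widehat A_j^{1/2},\qquad Q_j=\Xi_jF_j\Xi_jD_jQ_{j-1}\quad(j>8).$$
Since $F_j^{-2}=2I-F_j^2+O(1/k)$, we have
$$\operatorname{dg}(F_j^2)\operatorname{dg}(F_j^{-2})\preceq(1+C/k)I.$$

Hold the data fixed, and choose all signs independently and uniformly. Then $\mathbb E[\Xi_jA\Xi_j]=\operatorname{dg}(A)$ for every fixed $A$. It follows that
$$\mathbb E\|Q_j\|_F^2=\mathbb E\|Q_{j-1}\|_F^2,\qquad\mathbb E\|Q_j^{-1}\|_F^2\le(1+C/k)\,\mathbb E\|Q_{j-1}^{-1}\|_F^2.$$
Some choice of signs therefore satisfies
$$\sum_{j=8}^k\left(\|Q_j\|_F^2+\|Q_j^{-1}\|_F^2\right)\le Ckd.$$

Fix these signs. Apply $\Delta_1,\dots,\Delta_8$, and then, for each $j>8$, apply $\mathrm{Sc}(D_j)$ followed by (8). The position factors act on disjoint blocks, so their partial products and inverses are bounded. Thus
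$$\operatorname{diag}\Big(\sum_jA_j^{-1/2},\ Q_k\Big)$$
has length $O(k)$.

*Step 3: remove the accumulated distortion.* The matrix $(Q_kQ_k^T)^{-1/2}$ is symmetric positive definite and equals the identity off $T$. Its norm and inverse norm are polynomially bounded. Apply Lemma B.4(b) to $T$ and a fixed disjoint set of the same size. It implements this matrix on the momentum with length $O(|T|^2/d)=O(d^{1/3})$. Finally, apply $\operatorname{diag}(ED_0,I)$.

The resulting matrix has length $O(d^{1/3})$, and its blocks are
$$\Phi_\theta=E\sum_jH_j^{-1/2},\qquad\Phi_\rho=(Q_kQ_k^T)^{-1/2}Q_k.$$
By (7), $\Phi_\theta^TH\Phi_\theta=I$. The matrix $\Phi_\rho$ is orthogonal. Hence $q^\star=\bar\pi$.

**Part (c).** By Lemma B.3(b), $\Phi=\operatorname{diag}(H^{-1/2},H^{1/2})$ is cheap. It gives $q^\star_\theta=\pi$. ∎

### C.3 Proof of Proposition 3.4

By exchangeability, we may take the subsample to be the first $M$ observations. Use the factorization (7) of $H$ with $k=3$. By Lemma B.4(a), both $\operatorname{diag}(I-V_2,I)$ and $\operatorname{diag}(I-V_3,I)$ have length $O(d)$. For each $S_j$, fix a disjoint set of the same size. By Lemma B.4(b), $\operatorname{diag}(\widehat H_j^{-1/2},I)$ has length $O(d)$.

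These five applications of Lemma B.4 fail with total probability $O(d^{-2})$. Otherwise,
$$\Phi=\operatorname{diag}\Big(E\sum_jH_j^{-1/2},\ I\Big)$$
has length $O(d)$ and gives $q^\star=\bar\pi$. Lemma B.1 completes the proof. ∎
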